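# ON THE EXCITATION NEEDED FOR LINEAR LEARNING UNDER FEEDBACK

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

Tanaka [12] studied how to learn the characteristic of an object by a linear combination of $d$ given functions, when the inputs are dependent, their transition laws are unknown, and the characteristic may change in time. Let $x_t\in R^d$ be the vector of values of these functions at the $t$-th input. His theorems require the conditional second moment matrix of $x_t$ to stay above a fixed positive multiple of the identity. This tends to fail when the inputs come from a system which is itself learning, because such inputs settle down. We ask how little excitation suffices for learning *by any method*, when the inputs may depend on earlier outputs.

For a fixed linear characteristic, the classical answers involve the extreme eigenvalues $\lambda_{\min},\lambda_{\max}$ of $\sum_{t\le n}x_tx_t'$. For non-random inputs, least squares converges if $\lambda_{\min}\to\infty$ [8]. Under feedback and Gaussian noise this remains true for almost every parameter [11]. Lai and Wei [9] proved convergence for every parameter if also $\lambda_{\min}/\log\lambda_{\max}\to\infty$, assuming a noise moment of order above two. They showed by an example that least squares needs the logarithm. Finite-sample lower bounds show that every estimator can lose a factor of order $d\log n$ in squared error through feedback [6], [10]; see also [2].

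We show that the loss depends on how the excitation is spread over time, and we determine this dependence. Cut time into consecutive blocks, the $j$-th ending as soon as its own matrix $\sum x_tx_t'$ is at least $k_jI$. In (I) and (II), the characteristic is linear and fixed, $d\ge2$, and the noise is a martingale difference sequence with conditional variances at most $K$.

**(I)** Let $(k_j)$ and a non-decreasing sequence $L_j\ge\log(j+2)$ be given, and suppose that $\log(1+\lambda_{\max})=O(L_j)$ at the end of block $j$. An estimator which converges almost surely for all such processes exists if and only if

$$\sup_j\frac1{L_j}\sum_{i\le j,\ i\notin N}\bigl(k_i+\sqrt{k_i}\bigr)=\infty\quad\text{for every set }N\text{ with }\sum_{i\in N}k_i<\infty. \tag{1.1}$$

The terms $k_i$ correspond to the condition of Lai and Wei. The square roots give a further range, in which learning is possible although least squares can fail.

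**(II)** Suppose that there are $J$ blocks of strength $k$, with $\sum|x_t|^2\le dJkR$, where $R\ge d^2$. Put $L=d\log(1+R)$. Up to absolute constants, the minimax squared error for one coefficient is

$$\frac K{Jk}\Bigl(1+\min\Bigl\{L,\frac{L^2}J\Bigr\}\Bigr). \tag{1.2}$$

Thus feedback costs only a constant factor precisely when the number of blocks is at least of order $L^2$.

**(III)** In Tanaka's setting, the target is a moving conditional least squares coefficient. For bounded $x_t$ and residuals with bounded conditional second moments, we find the necessary and sufficient condition for almost sure tracking. It is stated in terms of given bounds on the conditional eigenvalues and on the drift, the latter tending to zero.

The closest earlier methods are those of Deshpande, Mackey, Syrgkanis and Taddy [3] and of [6], which correct least squares by a martingale with predictable weights. Our estimator has the same form. The new step is the choice of weights in Lemma 4, which uses the orthogonality idea of Blackwell [1] in the metric of the accumulated matrix. Blocks were used in [13] with no feedback inside a block; we make no such restriction. Our lower bounds start from the example in [9], viewed as a Gaussian form of the ambiguity between contagion and mixture discussed by Feller [4]. The weights in (III) are essentially those of [3].

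Section 2 collects three lemmas and Section 3 describes the model. Results (I) and (II) are proved in Section 4, and (III) in Section 5.

## § 2. Preliminaries.

A prime denotes transposition, $\|v\|_A^2=v'Av$, and symmetric matrices are ordered as quadratic forms. The *Gram matrix* of a set of inputs is $\sum x_tx_t'$, and its *energy* is $\sum|x_t|^2$. The first two lemmas are standard; for the first, compare [9].

**LEMMA 1.** *Let $x_t\in R^d$ be $\mathcal F_{t-1}$-measurable, and let $\varepsilon_t$ be $\mathcal F_t$-measurable with*

$$E[\varepsilon_t\mid\mathcal F_{t-1}]=0,\qquad E[\varepsilon_t^2\mid\mathcal F_{t-1}]\le K. \tag{2.1}$$

*For $\lambda>0$ put*

$$V_n=\lambda I+\sum_{t\le n}x_tx_t',\qquad M_n=\sum_{t\le n}x_t\varepsilon_t,\qquad \ell_n=\log\det(V_n/\lambda). \tag{2.2}$$

*Then, for every stopping time $\tau$ and constant $L>0$,*

$$E\bigl[M_\tau'V_\tau^{-1}M_\tau\,;\ \tau<\infty,\ \ell_\tau\le L\bigr]\le KL.$$

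PROOF. We have $x_t'V_t^{-1}x_t=1-\det V_{t-1}/\det V_t\le\ell_t-\ell_{t-1}$ and $V_t^{-1}\le V_{t-1}^{-1}$. Hence

$$E[M_t'V_t^{-1}M_t\mid\mathcal F_{t-1}]\le M_{t-1}'V_{t-1}^{-1}M_{t-1}+K(\ell_t-\ell_{t-1}).$$

The time $\tau_1=\inf\{t\ge0:\ell_{t+1}>L\}$ is a stopping time. Sum up to $\min(\tau,\tau_1,n)$ and apply Fatou's lemma. ∎

**LEMMA 2.** *If $\xi_r\in[0,1]$ is adapted to $(\mathcal H_r)$, then almost surely*

$$\sum_{r\le n}E[\xi_r\mid\mathcal H_{r-1}]=O\Bigl(1+\sum_{r\le n}\xi_r\Bigr).$$

PROOF. Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, the exponential of $\sum_{r\le n}(\frac12E[\xi_r\mid\mathcal H_{r-1}]-\xi_r)$ is a positive supermartingale. It is therefore almost surely bounded. ∎

Next, fix $b>0$ and $0<p_0<p_1<\cdots$, and put $\alpha_t=(p_t-p_{t-1})^{1/2}$. We call the following rule for choosing inputs in $R^2$ from outputs $y_t$ a *stream*:

$$m_0=0,\qquad x_t=\alpha_t(1,-m_{t-1}/b)',\qquad m_t=m_{t-1}+\alpha_ty_t/p_t. \tag{2.3}$$

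A *segment of size* $\rho\in(0,1]$ is a run $t=s+1,\dots,s+h$, with $h\ge2$, on which $\alpha_t$ has a constant value $\alpha$ and for which $p_{s+h}\ge(1+\rho)p_s$. Let $\bar m$ be the mean of $m_s,\dots,m_{s+h-1}$, and put

$$Q=\alpha^2\sum_{i=s}^{s+h-1}(m_i-\bar m)^2.$$

The segment is *good* if $Q\ge\rho^2/64$.

**LEMMA 3.** *Let $y_t=\theta'x_t+\varepsilon_t$ in (2.3), with independent $N(0,1)$ noise.*

(i) *If $\theta=(\vartheta,b)'$, where $\vartheta\sim N(0,1/p_0)$ is independent of the noise, then the $y_t$ are independent and $y_t\sim N(0,p_t/p_{t-1})$.*

(ii) *If $\theta=0$, then $m_t$ is a martingale with $Em_t^2\le1/p_0$. Whether a segment is good depends only on its own outputs, and it is good with probability at least $1/12$.*

(iii) *The Gram matrix $G$ of a segment satisfies $G\ge b^{-2}Q\,e_2e_2'$. If $b=1$, then also $G\ge Q(1+\sup_tm_t^2)^{-1}I$.*

PROOF. (i) Here $y_t=\alpha_t(\vartheta-m_{t-1})+\varepsilon_t$. By induction, the conditional law of $\vartheta$ given $y_1,\dots,y_{t-1}$ is $N(m_{t-1},1/p_{t-1})$. The conditional law of $y_t$ is therefore $N(0,1+\alpha_t^2/p_{t-1})$.

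(ii) The increments of $m_t$ are independent centered normal variables with variances $\alpha_t^2/p_t^2\le1/p_{t-1}-1/p_t$. Since $Q=\alpha^2h^{-1}\sum_{i<i'}(m_i-m_{i'})^2$, we have

$$EQ\ge\frac{\alpha^4(h^2-1)}{6p_{s+h}^2}\ge\frac18\Bigl(1-\frac{p_s}{p_{s+h}}\Bigr)^2\ge\frac{\rho^2}{32}.$$

A non-negative quadratic form in centered normal variables satisfies $EQ^2\le3(EQ)^2$. The Paley–Zygmund inequality gives $P(Q\ge EQ/2)\ge1/12$.

(iii) The minimum over $v_1$ of $v'Gv=\alpha^2\sum(v_1-v_2m_i/b)^2$ is $v_2^2Q/b^2$. For $b=1$, use $\det G=h\alpha^2Q$ and $\operatorname{tr}G\le h\alpha^2(1+\sup m_t^2)$. ∎

## § 3. The formulation of the problem.

At instant $t$ we observe $x_t\in R^d$ and then an output $y_t$. Let $(\mathcal G_t)$ be a filtration to which $(x_t,y_t)$ is adapted, and let $\mathcal F_{t-1}$ be generated by $\mathcal G_{t-1}$ and $x_t$. The conditional law of $x_t$ given $\mathcal G_{t-1}$ is arbitrary and unknown. An *estimator* is a sequence $\tilde\theta_n$ of measurable functions of the first $n$ observations.

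In Section 4 we assume that

$$y_t=\theta'x_t+\varepsilon_t, \tag{3.1}$$

where $\theta\in R^d$ is an unknown constant and (2.1) holds. Given positive numbers $k_j$, put $n_0=0$ and

$$n_j=\inf\Bigl\{n:\sum_{n_{j-1}<t\le n}x_tx_t'\ge k_jI\Bigr\}. \tag{3.2}$$

These are stopping times. We write $B_j=(n_{j-1},n_j]$ for the $j$-th block and $G_j$ for its Gram matrix. If any other division into consecutive blocks has Gram matrices at least $k_jI$, then by induction its $j$-th block ends no earlier than $n_j$. It is therefore enough, in examples, to exhibit one such division.

## § 4. The construction of a time-invariant characteristic.

Fix $\lambda>0$, a unit vector $a$, and constants $c_j\ge0$. We construct weights $w_t$, depending only on $x_1,\dots,x_t$, which keep small the defect

$$u_j=\sum_{i\le j}c_i\sqrt{k_i}\,a-\sum_{t\le n_j}w_tx_t. \tag{4.1}$$

At the start of block $j$, let $q$ be the unit vector in the direction of $V_{n_{j-1}}^{-1}u_{j-1}$, with $q=a$ if $u_{j-1}=0$. As the inputs of the block arrive, choose successively the largest $\pi_t\in[0,1]$ for which the running sum $\sum\pi_t(q'x_t)^2$ over the block does not exceed $k_j$. Put

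$$w_t=c_jk_j^{-1/2}(q'a)\,\pi_t\,(q'x_t). \tag{4.2}$$

**LEMMA 4.** *For every sequence of inputs, $\sum_{t\in B_j}w_t^2\le c_j^2$. If $n_J<\infty$, then*

$$u_J'V_{n_J}^{-1}u_J\le4\,\ell_{n_J}\max_{j\le J}c_j^2. \tag{4.3}$$

PROOF. The first assertion follows from $\pi_t^2\le\pi_t$ and $|q'a|\le1$.

Consider a completed block $j$. Write $V=V_{n_{j-1}}$, $u=u_{j-1}$, $c=c_j$ and $g=u_j-u_{j-1}$. Since $q'G_jq\ge k_j$, the running sum reaches $k_j$ exactly. By (4.2), $q'g=0$, and hence

$$u'V^{-1}g=0. \tag{4.4}$$

For any vector $v$, the Cauchy–Schwarz inequality gives

$$|v'g|\le c\sqrt{k_j}\,|v|+c\|v\|_{G_j}\le2c\|v\|_{G_j}.$$

Thus, if $c>0$, we have $V_{n_j}\ge W:=V+gg'/(4c^2)$. Put $s=g'V^{-1}g/(4c^2)$, so that $\det W=(1+s)\det V$. The rank-one inversion formula and (4.4) give

$$u_j'V_{n_j}^{-1}u_j\le(u+g)'W^{-1}(u+g)=u'V^{-1}u+4c^2\frac s{1+s}.$$

Moreover $s/(1+s)\le\log(1+s)\le\ell_{n_j}-\ell_{n_{j-1}}$. If $c=0$, then $g=0$ and the quadratic form does not increase. Summation over $j$ proves (4.3). ∎

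Let $\hat\theta$ be any preliminary estimate, and put

$$\Gamma=\sum_{j\le J}c_j\sqrt{k_j},\qquad S=\sum_{t\le n_J}w_ty_t+u_J'\hat\theta.$$

By (3.1) and (4.1),

$$S-\Gamma a'\theta=\sum_{t\le n_J}w_t\varepsilon_t+u_J'(\hat\theta-\theta). \tag{4.5}$$

The first term on the right is a martingale sum with second moment at most $K\sum_{j\le J}c_j^2$. The second is controlled by Lemmas 1 and 4.

**THEOREM 4.1.** *Let $d\ge2$ and $k_j>0$, and let $L_j\ge\log(j+2)$ be non-decreasing. Let $\mathcal E$ be the event that all $n_j$ are finite and*

$$\log\Bigl(1+\sum_{t\le n_j}|x_t|^2\Bigr)=O(L_j).$$

(i) *If (1.1) holds, there is an estimator, depending only on $d$, $(k_j)$ and $(L_j)$, such that $\tilde\theta_n\to\theta$ almost surely on $\mathcal E$, for every process satisfying (3.1) and (2.1).*

(ii) *If (1.1) fails, there is a deterministic feedback rule with the following property, for independent $N(0,1)$ noise. For every estimator, even one which knows the rule, there is a $\theta$ under which $\mathcal E$ holds and the inputs are bounded almost surely, but $\tilde\theta_n$ does not converge to $\theta$ in probability.*

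PROOF OF (i). Take $\lambda=1$ and $\hat\theta_n=V_n^{-1}\sum_{t\le n}x_ty_t$. The event $\mathcal E$ is the union, over integers $C$, of

$$\mathcal E_C=\{n_j<\infty\text{ and }\ell_{n_j}\le CL_j\text{ for all }j\}.$$

Since $\hat\theta_n-\theta=V_n^{-1}(M_n-\theta)$, Lemma 1 gives

$$E\bigl[\|\hat\theta_{n_j}-\theta\|_{V_{n_j}};\mathcal E_C\bigr]\le C_1\sqrt{L_j},\qquad C_1=|\theta|+\sqrt{KC}. \tag{4.6}$$

For each $A\ge1$ we shall construct a statistic $T_A$, using a non-random finite number of blocks, such that

$$E[\,|T_A-\theta|;\mathcal E_C]\le C_2/A. \tag{4.7}$$

Here $T_A$ does not depend on $C$, $K$ or $\theta$, and $C_2$ does not depend on $A$. It follows that $T_{2^m}\to\theta$ almost surely on $\mathcal E$. At time $n$ we then report $T_{2^m}$ for the largest $m\le n$ for which it is available.

Suppose first that $L_j^{-1}\sum_{i\le j}k_i$ is unbounded. Choose $j$ for which this ratio exceeds $A^2$, and put $T_A=\hat\theta_{n_j}$. Then (4.7) follows from (4.6) and $V_{n_j}\ge\sum_{i\le j}k_iI$.

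Suppose now that the ratio is bounded. Then (1.1) holds with $\sqrt{k_i}$ in place of $k_i+\sqrt{k_i}$. Divide the indices into the finite sets

$$E_r=\{j:2^r\le L_j<2^{r+1}\},\qquad r\ge0.$$

Let $\tau_r$ be the largest number $\tau$ among the $\sqrt{k_j}$, $j\in E_r$, for which

$$\sum_{j\in E_r,\ \sqrt{k_j}\ge\tau}\sqrt{k_j}\ge A2^r,$$

and let $\tau_r=0$ if there is none. Put $N=\bigcup_r\{j\in E_r:\sqrt{k_j}\le\tau_r\}$.

By maximality, $\sum_{j\in E_r\setminus N}\sqrt{k_j}<A2^r$. Hence $\sum_{i\le j,\,i\notin N}\sqrt{k_i}\le2AL_j$ for all $j$, and (1.1) forces $\sum_{j\in N}k_j=\infty$.

For $j\in E_r$ put $c_j=\min(\sqrt{k_j},\tau_r)$, and let $\Gamma_r=\sum_{j\in E_r}c_j\sqrt{k_j}$. Then

$$\Gamma_r\ge A2^r\tau_r,\qquad \Gamma_r\ge\sum_{j\in E_r}c_j^2\ge\sum_{j\in E_r\cap N}k_j. \tag{4.8}$$

We can therefore choose $r_0$ such that $\Gamma^*=\sum_{r\le r_0}\Gamma_r\ge A^2$.

For each non-empty $E_r$ with $r\le r_0$, form the statistic $S_r$ of (4.5). Use the constants $c_j$ on $E_r$ and zero elsewhere, with $J=\max E_r$ and $\hat\theta=\hat\theta_{n_J}$. Estimate $a'\theta$ by $\sum_rS_r/\Gamma^*$.

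The weights for different $r$ are carried by disjoint blocks. By (4.8), the total martingale term thus has second moment at most $K\Gamma^*$. By (4.3), (4.6) and (4.8), the second term of (4.5) for $S_r$ has expected absolute value on $\mathcal E_C$ at most

$$2\tau_r\sqrt{C2^{r+1}}\cdot C_1\sqrt{2^{r+1}}\le4\sqrt C\,C_1\Gamma_r/A.$$

The expected error on $\mathcal E_C$ is therefore at most $(\sqrt K+4\sqrt C\,C_1)/A$. Taking $a=e_1,\dots,e_d$ gives (4.7).

PROOF OF (ii). Choose $N$ such that

$$\sum_{j\in N}k_j<\infty,\qquad\sum_{i\le j,\ i\notin N}(k_i+\sqrt{k_i})=O(L_j). \tag{4.9}$$

We use one stream in the plane of $e_1,e_2$, with $p_t=t+1$ and $b=1$. Other inputs, called *probes*, are inserted between its steps, and their outputs are ignored by the rule.

Stage $j$ begins with $\lceil k_j\rceil$ probes $(k_j/\lceil k_j\rceil)^{1/2}e_i$ for each $i\ge3$. If $j\in N$, it contains the same probes for $i=1,2$ and nothing else. If $j\notin N$, put $\rho_j=\min(1,\sqrt{k_j})$ and continue the stream by segments of length $\max(2,\lceil\rho_jp\rceil)$, where $p$ is the value of $p_t$ at the start of the segment. These segments have size $\rho_j$. Stop when their total Gram matrix in the plane is at least $k_jI$.

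Let $P_0$ be the law under $\theta=0$. By Lemma 3 (ii), $Z=1+\sup m_t^2$ is finite almost surely. By Lemma 3 (iii), stage $j$ contains at most

$$1+64Zk_j/\rho_j^2\le65Z(1+k_j)$$

good segments. Each segment is good with conditional probability at least $1/12$.

Apply Lemma 2 to the indicators of good segments, and also to these indicators multiplied by the sizes. It follows that every stage ends. By (4.9) and $\rho_j(1+k_j)\le\sqrt{k_j}+k_j$, the first $j$ stages contain $\nu_j=O(j+L_j)$ segments, whose sizes have sum $O(L_j)$.

A segment of size $\rho$ replaces $p$ by at most $(1+\rho)p+2$. After stage $j$ we therefore have

$$p\le(1+2\nu_j)e^{O(L_j)}=e^{O(L_j)}.$$

The energy used is at most $Zp+d\sum_{i\le j}k_i$. Thus, $P_0$-almost surely, $\mathcal E$ holds and the inputs are bounded.

Let $\bar P$ be the mixture of the laws under $\theta=(\vartheta,1,0,\dots,0)'$, with $\vartheta\sim N(0,1)$. All observations are functions of the outputs of the infinite stream and of the probes.

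Given $\vartheta$, the probe outputs are independent of the stream. They are independent normal variables of variance one, with square-summable means by (4.9). By Kakutani's theorem [5], their law is equivalent to that of pure noise. After averaging over $\vartheta$, the stream outputs are independent $N(0,1+1/t)$ variables, by Lemma 3 (i). Their law is also equivalent to that of pure noise, because $\sum t^{-2}<\infty$. Consequently $\bar P$ and $P_0$ are equivalent.

It follows that, for almost every $\vartheta$, the event $\mathcal E$ holds and the inputs are bounded almost surely. Suppose that an estimator were consistent at these parameters and at $0$. Its second coordinate would tend to $1$ in $\bar P$-probability and to $0$ in $P_0$-probability. This contradicts the equivalence of the two laws. ∎

We turn to the order of the mean square error. Let $k_j=k$, and consider all processes satisfying (3.1) and (2.1), with any $\theta\in R^d$, for which almost surely

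$$n_J<\infty,\qquad\sum_{t\le n_J}|x_t|^2\le dJkR. \tag{4.10}$$

For a unit vector $a$, let $\mathcal R=\inf_T\sup E(T-a'\theta)^2$. The supremum is over these processes, and $T$ ranges over functions of the observations up to $n_J$.

**THEOREM 4.2.** *Let $J\ge1$, $k>0$, $K>0$, $R\ge1$ and $L=d\log(1+R)$. Then*

$$\mathcal R\le\frac K{Jk}\min\Bigl\{2L,\ \Bigl(1+\frac{4L}{\sqrt J}\Bigr)^2\Bigr\}. \tag{4.11}$$

*If $d\ge2$ and $R\ge d^2$, then for an absolute constant $c>0$,*

$$\mathcal R\ge c\,\frac K{Jk}\Bigl(1+\min\Bigl\{L,\frac{L^2}J\Bigr\}\Bigr). \tag{4.12}$$

*The lower bound holds already for Gaussian noise and one deterministic feedback rule known to the observer.*

PROOF. *Upper bound.* Take $\lambda=Jk$, and write $V=V_{n_J}$, $M=M_{n_J}$ and $G=V-\lambda I$. By (4.10) and the inequality of arithmetic and geometric means, $\ell_{n_J}\le L$.

Let $\hat\theta$ be the ordinary least squares estimate, so that $\hat\theta-\theta=G^{-1}M$. Since $G\ge\lambda I$, we have $V\ge2\lambda I$ and $G^{-1}VG^{-1}\le4V^{-1}$. Lemma 1 gives

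$$E\|\hat\theta-\theta\|_V^2\le4KL.$$

This yields the first bound in (4.11). For the second, take all $c_j=1$ and $T=S/(J\sqrt k)$. By Lemma 4, the two terms in (4.5) have $L^2$ norms at most $\sqrt{KJ}$ and $4L\sqrt K$, respectively.

*Lower bound.* By scaling and rotation, assume $K=1$, $Jk=1$ and $a=e_d$. Presenting $\sqrt k\,e_1,\dots,\sqrt k\,e_d$ in each block gives minimax risk $1$. This proves (4.12) whenever $\min(L,L^2/J)$ is below an absolute constant.

Since $d\le\sqrt R$, we may therefore assume that $R$ exceeds a large absolute constant, so that

$$\Lambda:=\log\frac R{4000d}\ge\frac14\log(1+R)\ge1.$$

Put $\rho=\min\{1,L/(7680J)\}$. For each $i<d$, prepare a stream in the plane of $e_i,e_d$, with $p_0=100d$. It consists of $\lfloor\Lambda/\rho\rfloor$ segments. Each segment multiplies $p_t$ by $1+\rho$ in $h$ equal steps, where $h$ will be large. Thus $p_t\le R/40$ throughout. The total number $\nu$ of segments satisfies

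$$\nu\ge L/(16\rho)\ge480J.$$

In all streams use the number $b>0$ defined by

$$s=\lfloor\nu/(24J)\rfloor,\qquad b^2=Js\rho^2/64.$$

Then $b^2\ge\nu\rho^2/3072\ge c_0\min(L,L^2/J)$, with $c_0>0$ absolute. We may thus assume $b\ge1$.

The rule has $J$ stages. Each begins with the probes $\sqrt k\,e_1,\dots,\sqrt k\,e_{d-1}$. It then runs unused segments, taking the streams one after another, until $s$ good segments have occurred. By Lemma 3 (iii), the Gram matrix of the stage is at least

$$k\sum_{i<d}e_ie_i'+\frac{s\rho^2}{64b^2}e_de_d'=kI.$$

The rule *aborts* if it runs out of segments, or if the next input would raise the total energy of the streams above $d(R-2)$. In that case it presents $\sqrt k\,e_1,\dots,\sqrt k\,e_d$ a further $J$ times. Hence (4.10) holds for every sequence of outputs.

Let $A$ be the event that the rule does not abort, and let $P_0$ be the law under $\theta=0$. Under $P_0$, the segments are independently good, each with probability at least $1/12$. By Chebyshev's inequality, fewer than $\nu/24$ are good with probability at most $48/\nu\le0.1$.

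Since $b\ge1$ and $Em_t^2\le1$, the expected energy of all the complete streams is at most $2dR/40$. It exceeds $d(R-2)$ with probability at most $0.1$. Therefore $P_0(A)\ge0.8$.

Let $\bar P$ be the mixture in which $\theta_d=b$ and $\theta_1,\dots,\theta_{d-1}$ are independent $N(0,1/p_0)$ variables. Consider the record of the outputs of all complete streams and all $J(d-1)$ probes. It determines $A$, and on $A$ it determines the observations. Under $P_0$ it is pure noise.

Under $\bar P$, replacing the probe outputs by pure noise changes the law of the record in total variation by at most

$$\tfrac12E\Bigl(\sum_{i<d}\theta_i^2\Bigr)^{1/2}\le0.05.$$

By Lemma 3 (i), the $\nu h$ stream outputs are independent centered normal variables with variances in $[1,1+1/h]$. Their Kullback–Leibler divergence from pure noise is at most $\nu/(4h)$. For large $h$, Pinsker's inequality therefore shows that the two laws of the record are within $0.1$ in total variation. For every $T$,

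$$P_0(A,\ T\ge b/2)+\bar P(A,\ T<b/2)\ge0.7.$$

Thus $\mathcal R\ge0.35\,b^2/4$, which proves (4.12). ∎

The bounds (4.11) and (4.12) give (1.2). If $J/L^2\to\infty$, they can be sharpened to $\mathcal R\sim K/(Jk)$, by (4.11) and the non-random design used above. In that range feedback does not even change the leading constant.

**EXAMPLE 4.1.** Let $k_j=j^{-\sigma}$ and $L_j\asymp j^\beta$, with $\sigma\ge0$ and $\beta>0$. For $\sigma\le1$, every set $N$ in (1.1) has density zero, by Kronecker's lemma. Hence learning is possible exactly when

$$\sigma\le1\quad\text{and}\quad\beta<1-\sigma/2.$$

The condition of Lai and Wei is guaranteed only for $\beta<1-\sigma$.

Least squares can indeed fail in the remaining range. The example in [9], with $d=2$ and $\theta=0$, has $\lambda_{\min}\asymp\log\lambda_{\max}$, and its least squares estimate $\theta^\circ_n$ has a non-zero limit. In stage $j$, run that example until its $\lambda_{\min}$ exceeds $3\sum_{i\le j}k_i$, and then add the probes $\sqrt{k_j}\,e_1,\sqrt{k_j}\,e_2$. The event $\mathcal E$ holds, because $\sum_{i\le j}k_i=O(L_j)$. At the ends of the stages, the combined least squares estimate differs from $\theta^\circ_n$ by at most $|\theta^\circ_n|/4+o(1)$. It therefore does not tend to zero.

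**EXAMPLE 4.2.** For $k_j=1$ and $L_j\asymp j$, condition (1.1) fails. On $\mathcal E$ we have $\lambda_{\min}\to\infty$ and $\liminf\lambda_{\min}/\log\lambda_{\max}>0$. These two properties therefore do not suffice for any estimator. In particular, the exceptional set of parameters in [11] cannot be removed by changing the estimator.

## § 5. The construction of a time-varying characteristic.

We now allow the characteristic to move and to lie outside the span of the given functions, as in [12]. Let $K>0$, $\kappa_t\in(0,1/d]$ and $\delta_t\ge0$ be given, with $\delta_t\to0$. We assume:

(B1) $|x_t|\le1$ and $E[x_tx_t'\mid\mathcal G_{t-1}]\ge\kappa_tI$.

(B2) $y_t=\theta_t'x_t+r_t$, where $\theta_t$ is $\mathcal G_{t-1}$-measurable, $E[r_tx_t\mid\mathcal G_{t-1}]=0$ and $E[r_t^2\mid\mathcal F_{t-1}]\le K$.

(B3) $|\theta_{t+1}-\theta_t|\le\delta_t$.

Thus $\theta_t$ is Tanaka's conditional least squares coefficient, and $r_t$ includes both noise and approximation error. Put $D_t=\sum_{s<t}\delta_s$, and for $\eta>0$ let

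$$T_i(\eta)=\{t:i\eta\le D_t<(i+1)\eta\},\qquad\Gamma_i(\eta)=\sum_{t\in T_i(\eta)}\kappa_t.$$

**THEOREM 5.1.** *There is an estimator such that $\tilde\theta_n-\theta_n\to0$ almost surely for every process satisfying* (B1)–(B3) *if and only if one of the following holds:*

(a) $\sum\delta_t<\infty$ *and* $\sum\kappa_t=\infty$;

(b) $\sum\delta_t=\infty$ *and* $\sum_i\exp(-c\Gamma_i(\eta))<\infty$ *for all* $c,\eta>0$.

PROOF. *An estimate from one window.* Consider a non-random window $s<t\le n$, with $\Gamma=\sum\kappa_t\ge1$, and put $\gamma=\Gamma^{-1/2}$. Define

$$\Phi_s=I,\qquad\Phi_t=\Phi_{t-1}(I-\gamma x_tx_t'),\qquad S=\gamma\sum_{s<t\le n}\Phi_{t-1}x_ty_t.$$

The vector $S$ is the result of Tanaka's recursion, with constant gain, run from the newest observation to the oldest; compare [3], [7]. Summation by parts gives

$$S=(I-\Phi_n)\theta_n-\sum_{s<t<n}(I-\Phi_t)(\theta_{t+1}-\theta_t)+Z,\qquad Z=\gamma\sum_{s<t\le n}\Phi_{t-1}x_tr_t. \tag{5.1}$$

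Each $\Phi_t$ is a contraction. For the Frobenius norm,

$$\|\Phi_t\|_F^2\le\|\Phi_{t-1}\|_F^2-\gamma|\Phi_{t-1}x_t|^2.$$

By (B1) and (B2), it follows that

$$E[\|\Phi_n\|_F^2\mid\mathcal G_s]\le de^{-\gamma\Gamma},\qquad E[|Z|^2\mid\mathcal G_s]\le Kd\gamma.$$

Let $\theta^*=(I-\Phi_n)^{-1}S$ if $\|\Phi_n\|_F\le1/2$, and let $\theta^*=0$ otherwise. By (5.1),

$$P\bigl(|\theta^*-\theta_n|>\eta+4(D_n-D_{s+1})\mid\mathcal G_s\bigr)\le4de^{-\sqrt\Gamma}+\frac{4Kd}{\eta^2\sqrt\Gamma}. \tag{5.2}$$

*Sufficiency.* Under (a), $\theta_n$ converges. Use successive windows, the $m$-th having $\Gamma\ge m^4$, and report the latest completed estimate. It converges to $\lim\theta_n$ by (5.2) and the Borel–Cantelli lemma.

Under (b), fix $\eta$, and choose $\Gamma_*\ge1$ so that the right side of (5.2) is at most $1/4$ for $\Gamma\ge\Gamma_*$. The interval $T_i(\eta)$ contains $\nu_i=\lfloor\Gamma_i(\eta)/(\Gamma_*+1)\rfloor$ disjoint windows with $\Gamma\ge\Gamma_*$. During $T_{i+1}(\eta)$, report the coordinatewise median of their estimates, or zero if $\nu_i=0$.

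By the Azuma–Hoeffding inequality, outside an event of probability $e^{-\nu_i/8}$, more than half of these estimates are within $7\eta$ of every $\theta_n$ with $n\in T_{i+1}(\eta)$. The error of the median is then at most $7\sqrt d\,\eta$.

The exceptional probabilities are summable by (b), and their bounds do not depend on the process. Switch to the rule for $\eta=1/m$ at a non-random time so late that its remaining exceptional probabilities have sum at most $2^{-m}$. The resulting estimator tracks $\theta_n$ almost surely.

*Necessity.* Let $x_t$ be $\sqrt{d\kappa_t}$ times an independently and uniformly chosen coordinate vector, and let the $r_t$ be independent $N(0,K)$ variables. If $\sum\kappa_t<\infty$, all constant parameters give equivalent laws, and consistent estimation is impossible.

It remains to treat the case where $\sum\delta_t=\infty$ and the series in (b) diverges for some $c,\eta$. Take independent fair signs $\zeta_i$ and put

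$$\theta_t=\beta\,\zeta_i\operatorname{dist}(D_t,\eta\mathbb Z)\,(1,\dots,1)',\qquad t\in T_i(\eta),$$

where $\beta>0$, $\beta^2d\le1$ and $\beta^2d\eta^2\le cK$. Every realization of the signs satisfies (B3).

Given all observations, the signs are conditionally independent. Let $\pi_i$ be the smaller of the two posterior probabilities for $\zeta_i$. The $\pi_i$ are independent and bounded. The signal carrying $\zeta_i$ has squared norm at most $cK\Gamma_i(\eta)$, so

$$E\pi_i\ge P\bigl(N(0,1)>\sqrt{c\Gamma_i(\eta)}\bigr)\ge\tfrac14e^{-c\Gamma_i(\eta)}.$$

Hence $\sum\pi_i=\infty$ almost surely. By the second Borel–Cantelli lemma, applied conditionally on the observations, every rule for guessing the signs makes infinitely many errors.

On the other hand, $\delta_t\to0$ implies that, for large $i$, the interval $T_i(\eta)$ contains a $t$ with $\operatorname{dist}(D_t,\eta\mathbb Z)\ge\eta/4$. A tracking estimator would therefore recover all but finitely many signs, a contradiction. ∎

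**REMARK.** For $\kappa_t=t^{-\sigma}/d$ and $\delta_t=t^{-\omega}$, with $\sigma\ge0$ and $\omega>0$, tracking is possible exactly when $\sigma\le1$ and $\omega>\sigma$. The almost sure theorems of [12], which have different moment assumptions, cover $\sigma=0$ and $\omega>3/4$. For a fixed characteristic, Tanaka's uniform eigenvalue bound can be replaced by $\sum\kappa_t=\infty$, however slowly the series diverges. Example 4.2 shows that no such statement holds for the smallest eigenvalue of the accumulated Gram matrix.
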